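# THE BEST PURE MARKOV EQUILIBRIUM OF A RELAY GAME WITH RANDOM BATTERY DEPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valcarcel Macua, Zazo and Zazo proposed to find a Markov Nash equilibrium (MNE) of a network flow game by solving one control problem. We ask what fraction of the control value any pure stationary MNE can attain. We consider one relay with one outgoing link, square-root utilities, slack capacities and a small reward for stored energy. With their channel gain, uniform on $[0,1]$ after scaling, and four or more users, every such MNE transmits at the largest feasible total rate in every state. The best fraction is $(3+o(1))\sqrt{1-\beta}$ as the discount factor $\beta$ tends to one. A constant gain also gives $O(\sqrt{1-\beta})$. Nevertheless, for any fixed number of users and a gain uniform on $[1-\epsilon,1]$, with $\epsilon>0$ small, we construct an MNE that attains at least $\sqrt{1-\epsilon/2}-o(1)$.

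***Index Terms—*** Common resource, Markov equilibrium, network flow, potential games, price of stability

## 1. INTRODUCTION

In a dynamic network flow game, several users send traffic through relays that run on batteries. At every step, the users observe the remaining energy and choose their rates. The batteries then lose the total flow multiplied by a random channel gain. The rewards admit a potential, whose discounted sum can be maximized by solving or learning a single control problem. Valcarcel Macua, Zazo and Zazo [1, Th. 1 and Sec. 5] state that this solution is a *Markov Nash equilibrium* (MNE). We study how close to the control value an MNE can actually come.

The control approach was developed for deterministic constrained games in [2] and for stochastic games in [3]. The authors of [1] later described their condition as an open-loop one [4], and a stage potential is now known not to imply a Markov potential [5, 6]. These works do not bound the best MNE of the flow game. With one relay, the game is a common resource problem, for which particular inefficient equilibria have long been computed [7, 8, 9, 10]. However, one bad equilibrium says little about the others. In related models, some Markov equilibria underexploit the resource [11], and discontinuous policies support large families of equilibria [12, 13]. The closest result in spirit is that of Cao and Werning [14], who determine the direction of saving in all Markov equilibria of a consumer with hyperbolic discounting. We are not aware of an earlier sharp bound over all pure MNE of a resource game with random depletion.

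All our results concern pure stationary policies, one relay with one outgoing link, square-root utilities, slack capacities and a small battery reward (Sec. 2). We assume neither symmetry, continuity nor monotonicity of the policies.

Our first contribution is to determine the total rate in every MNE for the gain law of [1]. With $Q\ge4$ users, it is the largest rate that the battery allows. The best MNE then attains a fraction $(3+o(1))\sqrt{1-\beta}$ of the control value. Hence, no other choice of potential or learning algorithm can deliver a nearly optimal pure MNE. The bound $O(\sqrt{1-\beta})$ also holds for $Q=3$, and for $Q\ge4$ with a constant gain, as in [2].

Our second contribution is to show that the conclusion is reversed between these two gain laws. For every $Q\ge2$, if the gain is uniform on a short interval and the users are patient, there is a nearly optimal MNE. Thus, for $Q\ge4$, an arbitrarily small noise raises the best fraction from almost zero to almost one.

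Finally, we show by example that, for the gain law of [1], four users are needed for the maximal rate and three for the bound $O(\sqrt{1-\beta})$.

## 2. PROBLEM FORMULATION

We take the game [1, Eq. (25)] with one relay and one outgoing link, so that all flows see the same gain. We scale rates so that the largest gain is one, and rewards so that the rate term has unit weight. There are $Q\ge2$ users. The state $x_t\in[0,B]$ is the battery level. User $i$ chooses a rate $u^i_t\ge0$, and $U_t\triangleq\sum_iu_t^i$. The game is

$$\begin{aligned}\mathcal G:\ \underset{\pi^i}{\text{maximize}}\quad& v^i(x,\pi)\triangleq\mathbb E\Big[\sum_{t=0}^\infty\beta^t\big(\sqrt{u_t^i}+\gamma x_t\big)\,\Big|\,x_0=x\Big]\\ \forall i\qquad\text{s.t.}\quad&x_{t+1}=x_t-\nu_tU_t,\quad U_t\le x_t,\quad u^i_t=\pi^i(x_t)\end{aligned}\tag{1}$$

where $0<\beta<1$, $\gamma\ge0$, and the policies $\pi^i$ are Borel functions. The gains $\nu_t$ are i.i.d. and uniform on $[1-\epsilon,1]$. The law in [1] is $\epsilon=1$, and $\epsilon=0$ is the constant gain. The constraint $U_t\le x_t$ says that $x_{t+1}\ge0$ almost surely.

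**Definition 1.** *An MNE is a feasible profile $\pi$ such that $v^i(x,\pi)\ge v^i(x,\tilde\pi^i,\pi^{-i})$ for all $i$, all $x$, and all $\tilde\pi^i$ for which $(\tilde\pi^i,\pi^{-i})$ is feasible.*

This is [1, Def. 1] for pure policies. We write $U(x)\triangleq\sum_i\pi^i(x)$, and $e(x)\triangleq x-U(x)$ for the lowest possible next state.

**Assumption 1.** *The link capacities are at least $B$, so they are omitted from* (1).

**Assumption 2.** $2Q\gamma\sqrt B\le1-\beta$.

The battery level never rises. Therefore, for any $\gamma$ and any positive capacities, both assumptions hold for the game restricted to low enough levels.

The control problem [1, Eq. (26)] maximizes

$$V(\pi)\triangleq\mathbb E\Big[\sum_{t=0}^\infty\beta^t\Big(\sum_i\sqrt{u_t^i}+\gamma x_t\Big)\,\Big|\,x_0=B\Big].$$

Let $V^\star$ be its value, and call $V(\pi)/V^\star$ the *efficiency* of $\pi$. We have $\sum_i\sqrt{u_t^i}\le\sqrt{QU_t}$ and $(1-\epsilon/2)\,\mathbb E\sum_tU_t\le B$. The Cauchy–Schwarz inequality gives

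$$V^\star\le\sqrt{\frac{QB}{(1-\epsilon/2)(1-\beta^2)}}+\frac{\gamma B}{1-\beta}.\tag{2}$$

The profile $\pi^i(x)=\kappa x/Q$ earns at least $\sqrt{Q\kappa B}/(1-\beta\,\mathbb E\sqrt{1-\nu\kappa})$. Taking $\kappa=4(1-\beta)/(2-\epsilon)$ and using Assumption 2, we obtain

$$V^\star=(1+o(1))\sqrt{\frac{QB}{(2-\epsilon)(1-\beta)}}\qquad\text{as }\beta\to1,\tag{3}$$

uniformly in the other parameters.

## 3. EQUILIBRIA WITH FULLY RANDOM OR CONSTANT GAIN

**Theorem 1.** *Let Assumptions 1–2 hold, and let $\pi$ be any MNE. For all $x\in[0,B]$:*

*(a) If $\epsilon=1$ and $Q\ge4$, then $U(x)=x$.*

*(b) If $\epsilon=1$ and $Q=3$, then $U(x)\ge\theta x$, for an absolute constant $\theta>0$.*

*(c) If $\epsilon=0$, then $U(e(x))\le4U(x)/(Q-1)^2$.*

The idea is that a user can raise its rate so as to skip part of the equilibrium trajectory. Markov opponents cannot distinguish this from the passage of time. With random gains we implement the idea through a maximum principle. We need four lemmas.

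**Lemma 1.** *Let $\pi$ be an MNE, $f\triangleq\beta Q^{-1/2}\sum_iv^i(\cdot,\pi)$ and $\eta\triangleq(1-\beta)/(2\sqrt Q)$. For $x>0$, $U=U(x)$ and $0\le d\le e(x)$,*

$$f(x)\le\sqrt U+\mathbb Ef(x-\nu U)-\eta\sqrt x,\tag{4}$$

$$\mathbb Ef(x-\nu U)-\mathbb Ef(x-\nu(U+d))\ge\sqrt{U+Qd}-\sqrt U.\tag{5}$$

*In particular, $U(x)>0$.*

*Proof.* Rewards are nonnegative, and user $i$ may choose the rate $x-U+\pi^i(x)$. These $Q$ rates sum to at least $x$, so $\sum_iv^i(x,\pi)\ge\sqrt x$. Put $W\triangleq f/\beta$. Then $(1-\beta)W(x)\ge2\eta\sqrt x$. Summing the users' Bellman equations gives

$$W(x)\le\sqrt U+\sqrt Q\,\gamma x+\mathbb Ef(x-\nu U).$$

By Assumption 2, $\sqrt Q\,\gamma x\le\eta\sqrt x$. This proves (4), which is impossible for $U=0$.

Now let user $i$ add $d$ to its rate at the single state $x$. Almost surely the process never returns to $x$. Hence

$$\beta\,\mathbb E\big[v^i(x-\nu U,\pi)-v^i(x-\nu(U+d),\pi)\big]\ge\sqrt{\pi^i(x)+d}-\sqrt{\pi^i(x)}.$$

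The right side is convex in $\pi^i(x)$. Summing over $i$ and applying Jensen's inequality gives (5). □

The next lemma compares $f$ with a test function. Given $e<x$, $q>0$ and a continuous $h$ on $[e,x]$ with zero integral, define

$$H(y)\triangleq\begin{cases}\int_e^yh,&e\le y\le x,\\[2pt](x-y)\big(\sqrt{x-e+q(e-y)}-\sqrt{x-e}\big),&y\le e,\end{cases}$$

$$D(z,y)\triangleq(z-y)h(z)-H(z)+H(y)-(z-y)^{3/2},\qquad z\in[e,x],\ y\le z.\tag{6}$$

This construction commutes with translations. If lengths are multiplied by $\lambda$ and $h$ by $\sqrt\lambda$, then $D$ is multiplied by $\lambda^{3/2}$.

**Lemma 2.** *Let $\epsilon=1$, let $\pi$ be an MNE, and take $x>0$, $e=e(x)$ and $q\le Q$. For every test function $h$,*

$$\inf_{e<z<x}\frac{D(z,e(z))}{U(z)}\le-\eta\sqrt e.\tag{7}$$

*Proof.* Let $\bar f$ be the mean of $f$ over $[e,x]$, and put $F(y)\triangleq\int_e^y(f-\bar f)-H(y)$ on $[0,x]$. Since $f$ is bounded, $F$ is Lipschitz. Also $F(e)=F(x)=0$. For $y<e$, the integral equals $x-y$ times the difference between $\bar f$ and the mean of $f$ over $[y,x]$. Hence (5) gives $F\ge0$ on $[0,e]$. It follows that $F$ attains its minimum over $[0,x]$ at some $z_0\in[e,x)$.

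Suppose that (7) fails. By (4), there is $c>0$ such that

$$F'(z)\le\frac{F(z)-F(e(z))}{U(z)}-c\qquad\text{for a.e. }z\in(e,x).\tag{8}$$

Let $M$ be the essential supremum of $F'$ on $(z_0,x)$. It is finite, and $M\ge0$ because $F(x)\ge F(z_0)$. For $z\in(z_0,x)$, minimality of $z_0$ gives

$$F(z)-F(e(z))\le F(z)-F(\max\{e(z),z_0\})\le M\,U(z).$$

Then (8) yields $M\le M-c$, a contradiction. □

It remains to find test functions. For $0\le s<1$, the mean of $\sqrt{\cdot}$ over $[s^2,1]$ is $m(s)\triangleq\frac23\big(1+\frac{s^2}{1+s}\big)$. It satisfies

$$1-m(s)=\frac{(1-s)(1+2s)}{3(1+s)},\qquad m(s)-s=\frac{(1-s)(2+s)}{3(1+s)}.\tag{9}$$

We also use the increasing function

$$A(s)\triangleq\frac{\sqrt{1-s^2}}{1-m(s)}=\frac{3(1+s)^2}{(1+2s)\sqrt{1-s^2}}.$$

**Lemma 3.** *Let $x=1$, $e=s^2$ with $0<s<1$, $q=4$ and $h(z)=A(s)(\sqrt z-m(s))$. Then $D(z,y)\ge0$ for $e\le z\le1$ and $0\le y\le ez$.*

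*Proof.* Put $\kappa\triangleq1-e$. Extend $h$ to $[0,1]$ by the same formula, and let

$$\hat H(y)\triangleq\int_e^yh=(1-y)A(s)\big(m(s)-m(\sqrt y)\big).$$

First, we show that $H\ge\hat H$ on $[e^2,e]$. The function $(H-\hat H)/(1-y)$ is concave there, because $m(\sqrt y)=\int_0^1\sqrt{1-t(1-y)}\,dt$ is concave. It vanishes at $y=e$. At $y=e^2$ it equals

$$\sqrt\kappa\,\big(\sqrt{1+4s^2}-1-2s^2\rho\big),\qquad\rho\triangleq\frac{1+s+s^2}{(1+2s)(1+s^2)}.$$

This is nonnegative if $1-\rho\ge s^2\rho^2$. After clearing denominators, that inequality reads

$$1+2s+3s^2+6s^3+2s^4+4s^5\ge s+2s^2+3s^3+2s^4+s^5,$$

which holds term by term.

Second, let $e^2\le y\le ez$ and $t\triangleq\sqrt{y/z}\le s$. Replacing $H(y)$ by $\hat H(y)$ in (6) gives

$$\frac{D(z,y)}{z-y}\ge\sqrt z\,(1-m(t))\,(A(s)-A(t))\ge0.$$

Finally, for $y\le e^2$ it suffices to show that $-\partial_yD=h(z)-\frac32\sqrt{z-y}-H'(y)$ is nonnegative. This expression increases in $z$, since $z-y\ge\kappa z$ and $A(s)\sqrt\kappa\ge3$. At $z=e$, with $\delta\triangleq(e-y)/\kappa\le s^2/(1-s^2)$, it equals

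$$\frac32\sqrt\kappa\,\Big[\frac{2+4\delta}{\sqrt{1+4\delta}}-\sqrt\delta-2+\frac{2s}{1+2s}\Big].\tag{10}$$

The first fraction is at least $2$. If $s\le2/5$, then $\sqrt\delta\le s/\sqrt{1-s^2}\le2s/(1+2s)$, so (10) is nonnegative.

If $s\ge2/5$, the last two terms sum to at least $-14/9$. Put $b\triangleq1+4\delta$. The square of the first fraction is $b+2+1/b\ge3+3b/4=15/4+3\delta$. By Cauchy–Schwarz, $\sqrt{15/4+3\delta}\ge\sqrt{5/2}+\sqrt\delta$. Since $\sqrt{5/2}>14/9$, (10) is again nonnegative. □

**Lemma 4.** *Let $e=0$, $x=1$ and $q=3$. There are a test function $h$ and $\theta\in(0,1)$ such that $D(z,z-\ell)\ge0$ for all $z\in[0,1]$ and $\ell\ge1-\theta$.*

*Proof.* Start with $h(z)=2z-1$ and $\ell\ge1$. Put $\delta\triangleq\ell-z$ and $r\triangleq\sqrt{1+3\delta}$. At $\ell=1$ we have $D=(1+\delta)(r-1-\delta)$. This is zero at $z=0$ and $z=1$, and positive in between. Moreover,

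$$\partial_\ell D(z,z-\ell)=2z-2-\tfrac32\sqrt{z+\delta}+\tfrac32r+1/r.$$

For fixed $\delta$ this increases in $z$, so it is smallest at $z=\max\{0,1-\delta\}$. For $\delta<1$ its value there is $(2-r)(4r^2-r+3)/(6r)>0$. For $\delta>1$, the bounds $1/r\ge1-r/4$ and $r\ge(1+3\sqrt\delta)/2$ show that it is at least $\frac38(\sqrt\delta-1)>0$.

Hence $D/\ell$ is positive for $\ell\ge1$, except at $(z,\ell)=(0,1)$ and $(1,1)$. It tends to infinity with $\ell$, uniformly in $z$. Now add $\lambda(6z^2-6z+1)$ to $h$. This adds to $D/\ell$ the product of $\lambda$ and a bounded continuous function that equals $1$ at both zeros. For small $\lambda>0$ we get $D>0$ for all $\ell\ge1$. Compactness extends this to $\ell\ge1-\theta$. □

*Proof of Theorem 1.* Let $\epsilon=1$. Apply Lemma 2 with $h=0$ and $q=1$. For $y\ge e$ we have $D/(z-y)=-\sqrt{z-y}$. For $y<e$ we have $H(y)\ge(z-y)(\sqrt{x-y}-\sqrt{U(x)})$. In both cases $D/(z-y)\ge-\sqrt{U(x)}$. So (7) gives $U(x)\ge\eta^2(x-U(x))$, and

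$$\kappa_*\triangleq\inf_{0<x\le B}U(x)/x>0.$$

Choose states $x_j$ with $\kappa_j\triangleq U(x_j)/x_j\to\kappa_*$.

(a) Suppose $\kappa_*<1$. Rescale $x_j$ to $1$, which preserves (7), and use the test function of Lemma 3 with $e=1-\kappa_j$. For $z\in(e,1)$,

$$e(z)\le(1-\kappa_j)z+(\kappa_j-\kappa_*),\qquad U(z)\ge\kappa_*(1-\kappa_j).$$

For large $j$, $\kappa_j$ stays in a compact subset of $(0,1)$, so $D$ is Lipschitz in $y$ uniformly in $j$ and $z$. By Lemma 3, the left side of (7) is at least $-O(\kappa_j-\kappa_*)$, which tends to zero. The right side tends to $-\eta\sqrt{1-\kappa_*}<0$. This contradiction shows $\kappa_*=1$.

(b) Suppose $\kappa_*<\theta$. For large $j$ and all $z\in(e(x_j),x_j)$, we have $U(z)\ge\kappa_*(1-\kappa_j)x_j\ge(1-\theta)U(x_j)$. After translation and scaling, Lemma 4 makes the left side of (7) nonnegative. Since $e(x_j)>0$, this is a contradiction.

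(c) Put $z\triangleq e(x)$, $U\triangleq U(x)$ and $U'\triangleq U(z)$. We may assume $z>0$. By (5) with $d=U'$, and by (4) at $z$,

$$\sqrt{U+QU'}-\sqrt U\le f(z)-f(e(z))\le\sqrt{U'}.$$

Moving $\sqrt U$ to the right and squaring gives $(Q-1)\sqrt{U'}\le2\sqrt U$. □

**Corollary 1.** *Let Assumptions 1–2 hold. If $\epsilon=1$ and $Q\ge4$, then $\pi^i(x)=x/Q$ is an MNE, and*

$$\max_{\pi\ \mathrm{MNE}}V(\pi)=\frac{\sqrt{QB}}{1-2\beta/3}+\frac{\gamma B}{1-\beta/2}.\tag{11}$$

*The best efficiency is $(3+o(1))\sqrt{1-\beta}$ as $\beta\to1$, uniformly in $Q$. If $\epsilon=1$ and $Q=3$, or $\epsilon=0$ and $Q\ge4$, every MNE has efficiency $O(\sqrt{1-\beta})$.*

*Proof.* Let $\epsilon=1$ and $Q\ge4$. By Theorem 1(a), every MNE has $\mathbb E\sqrt{x_t}=(2/3)^t\sqrt B$ and $\mathbb Ex_t=2^{-t}B$. So $V(\pi)$ is at most the right side of (11), with equality for equal shares. Under equal shares,

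$$v^i(x)=\frac{\sqrt{x/Q}}{1-2\beta/3}+\frac{\gamma x}{1-\beta/2}.$$

The payoff of a one-step deviation to $u\in[0,x/Q]$ is concave in $u$. Its left derivative at $x/Q$, multiplied by $\sqrt{Qx}$, is

$$\frac Q2-\frac{2\beta}{3-2\beta}-\frac{\beta\gamma\sqrt{Qx}}{2-\beta}\ \ge\ 2-2\beta-\frac{1-\beta}2>0.$$

Thus no one-step deviation is profitable. Rewards are bounded and discounted, so iterating this inequality excludes all deviations.

In case (b), $\mathbb E[\sqrt{x_{t+1}}\mid x_t]\le(1-\theta/4)\sqrt{x_t}$, so the rate part of $V$ is at most $4\sqrt{QB}/\theta$. In case (c) with $Q\ge4$, it is at most $\sqrt{QB}\sum_t(2/3)^t$. The battery part is at most $\sqrt B/(2Q)$. Now use (3). □

The control problem is strictly concave in the rates, so its solution is pure. Hence, for $\epsilon=1$, $Q\ge3$ and $\beta$ near one, that solution is not an MNE, contrary to the statement of [1, Th. 1].

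## 4. EFFICIENT EQUILIBRIA WITH SLIGHTLY RANDOM GAIN

**Theorem 2.** *For each $Q\ge2$ there are $\beta_0<1$ and $\epsilon_0>0$, depending only on $Q$, with the following property. Let Assumption 1 hold, and let $\beta_0\le\beta<1$, $0<\epsilon\le\epsilon_0$ and $\gamma\sqrt B\le(1-\beta)^2$. Then the game has a symmetric MNE with efficiency at least*

$$\sqrt{1-\epsilon/2}-(1-\beta)^{3/2}.$$

The construction keeps the battery in a sequence of narrow *slots*. A user who tries to skip a slot also widens the distribution of the next state, which then no longer fits in a slot. Outside the slots, all users transmit faster until a slot is hit again. Temporary punishments triggered by a noisy signal go back to Green and Porter [15]. Here the battery level must itself record the punishment, and no user may gain by steering it back to a slot.

The punishment step will span about $n$ slots. Let $n=3,5,8,11$ for $Q=2,3,4,5$, respectively, and $n=\lceil Q^2/4\rceil+Q$ for $Q\ge6$. Put $P\triangleq n(\sqrt n-1)^2/2$. The following lemma contains the incentive constraints in the limit $\beta\to1$, $\epsilon\to0$.

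**Lemma 5.** *Let $\ell\in\{1\}\cup[n,n+1]$, $k\ge-\ell/Q$ and $\sigma(k)\triangleq\sqrt{\ell+Qk}-\sqrt\ell-k/2$. Then*

$$\sigma(k)<\frac P\ell,\tag{12}$$

$$\sigma(k)<\frac P\ell-\frac P{\ell+k}\qquad\text{if }k\text{ is a nonzero integer.}\tag{13}$$

*Proof.* The maximum of $\sigma$ is $(Q-\sqrt\ell)^2/(2Q)$. Our choice of $n$ satisfies $(Q+1)^2/4\le n\le Q^2-1$.

Let $\ell=1$. Both claims follow from $P>(Q-1)^2/Q$. For $Q\ge3$ this holds because $P\ge n(Q-1)^2/8$. For $Q=2$ we have $P>0.8$.

Now let $\ell\in[n,n+1]$. Then $0\le Q-\sqrt\ell\le\sqrt n-1$ and $1/Q<n/\ell$, which gives (12). For (13), put $r\triangleq\sqrt{\ell+Qk}$ and write

$$\sigma(k)-\frac P\ell+\frac P{\ell+k}=\frac{k\,(Q-T(k))}{r+\sqrt\ell},\qquad T(k)\triangleq(r+\sqrt\ell)\Big(\frac12+\frac P{\ell(\ell+k)}\Big).$$

Since $2P\le\ell^2$, $2r(r+\sqrt\ell)\le4\ell+3Qk$ and $Q\ge2$, we have

$$(\log T)'(k)\ge\frac Q{4\ell+3Qk}-\frac\ell{(\ell+k)(2\ell+k)}\ge0.$$

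It therefore suffices to show $T(-1)<Q<T(1)$. This is equivalent to $\Lambda_+<\Omega_+$ and $\Omega_-<\Lambda_-$ on $[n,n+1]$, where

$$\Lambda_\pm(\ell)\triangleq\frac Q{\sqrt{\ell\pm Q}+\sqrt\ell},\qquad\Omega_\pm(\ell)\triangleq\frac12+\frac P{\ell(\ell\pm1)}.$$

All four functions decrease in $\ell$. For $Q\le5$, the following values, rounded to three decimals, thus cover the whole interval.

| $Q$ | $\Lambda_+<\Omega_+$ | $\Omega_-<\Lambda_-$ |
|---|---|---|
| 2 | $\Lambda_+(3)=.504<.540=\Omega_+(4)$ | $\Omega_-(3)=.634<.646=\Lambda_-(3.5)$ |
| 2 | | $\Omega_-(3.5)=.592<.614=\Lambda_-(3.75)$ |
| 2 | | $\Omega_-(3.75)=.578<.586=\Lambda_-(4)$ |
| 3 | $\Lambda_+(5)=.592<.607=\Omega_+(5.5)$ | $\Omega_-(5)=.691<.717=\Lambda_-(6)$ |
| 3 | $\Lambda_+(5.5)=.570<.591=\Omega_+(6)$ | |
| 4 | $\Lambda_+(8)=.636<.649=\Omega_+(9)$ | $\Omega_-(8)=.739<.764=\Lambda_-(9)$ |
| 5 | $\Lambda_+(11)=.683<.689=\Omega_+(12)$ | $\Omega_-(11)=.768<.818=\Lambda_-(12)$ |

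Let $Q\ge6$, so that $Q^2/4+Q\le n\le Q^2/4+Q+3/4$ and $\sqrt n<Q/2+1$. The quantity $\sqrt{Q^2/4+Q}+\sqrt{Q^2/4+2Q}-Q$ increases in $Q$ and exceeds $2.45$ at $Q=6$. Hence

$$\Lambda_+\le1-\frac{2.45}{Q+2.45},\qquad\Omega_+\ge\frac12+\frac{(\sqrt n-1)^2}{2(n+4)}\ge1-\frac{Q+5}{Q^2/2+2Q+8}.$$

The first bound is smaller than the second because $0.225Q^2-2.55Q+7.35$ has negative discriminant. Finally, $\sqrt{n+1}+\sqrt{n+1-Q}\le Q+1+5/(2Q)$, so

$$\Omega_-\le\frac{\sqrt n}{\sqrt n+1}<\frac{Q+2}{Q+4}\le\frac Q{Q+1+5/(2Q)}\le\Lambda_-.\qquad\square$$

*Proof of Theorem 2.* Put $\tau\triangleq1-\beta^2$, $a_j\triangleq\beta^{2j}B$ and $\omega\triangleq\epsilon\tau/(\beta^2-\epsilon)$. In this proof, $o(1)$ refers to $(\tau,\epsilon)\to0$ with $Q$ fixed. It is uniform in the state and in the admissible $B$ and $\gamma$.

*The policy.* Partition $(0,B]$ into slots $C_j\triangleq[a_j,(1+\omega)a_j]$ and gaps $G_j\triangleq((1+\omega)a_j,a_{j-1})$, for $j\ge1$, together with $C_0\triangleq\{B\}$. Set $\pi^i(x)=(x-e(x))/Q$, where

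$$e(x)\triangleq a_{j+1}\ \text{ on }C_j,\qquad e(x)\triangleq a_{j+n}\ \text{ on }G_j.$$

The next state $x'$ is uniform on $[e(x),e(x)+\epsilon U(x)]$. The slot that begins at $e(x)$ is called the *target*. Since $\epsilon(\tau+\omega)=\omega\beta^2$, the process moves from $C_j$ into $C_{j+1}$ surely.

Define the load $\ell(x)\triangleq U(x)/(\tau x)$. It is $1+o(1)$ on slots. On $G_j$ it is $n+(x-a_j)/(\tau a_j)+o(1)$, so it runs from $n+o(1)$ at the bottom to $n+1+o(1)$ at the top.

*Values on slots.* Let $w\triangleq\sqrt Q\,v^i(\cdot,\pi)$. Its battery part is at most $\sqrt Q\,\gamma x/(1-\beta)=o(\sqrt{\tau x})$. By scaling, its rate part at $a_j$ is $K\sqrt{a_j}$, with $K$ independent of $j$. From $\tau a_j\le U\le(\tau+\omega)a_j$ on $C_j$, we get

$$1\le K\sqrt\tau\le\sqrt{1+\omega/\tau}=1+o(1).$$

Thus $V(\pi)\ge\sqrt{QB/\tau}$, and (2) gives the stated efficiency.

Two trajectories that start in the same slot and see the same gains approach each other by a factor of at most $\epsilon$ per step. Summing the differences of their rewards gives

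$$|w(y')-w(y)|\le\frac{1+o(1)}{2\sqrt{\tau a_j}}\,|y'-y|,\qquad y,y'\in C_j.\tag{14}$$

*Values on gaps.* Write $w(x)=K\sqrt x+\sqrt{\tau x}\,g(x)$. We claim that

$$g(x)=\psi(\ell(x))+o(1),\qquad\psi(\ell)\triangleq-\tfrac12(\sqrt\ell-1)^2-(1-1/\ell)P.\tag{15}$$

The function $\psi$ is strictly decreasing for $\ell\ge1$, with $\psi(1)=0$ and $\psi(n)=-P$. On slots, (15) follows from (14) and $\omega=o(\tau)$. On gaps, expanding $\beta K\,\mathbb E\sqrt{x'}$ in the Bellman equation gives

$$g(x)=-\tfrac12\big(\sqrt{\ell(x)}-1\big)^2+o(1)+\mathbb E\big[\beta\sqrt{x'/x}\;g(x')\big].\tag{16}$$

From a gap, $x'$ is uniform on an interval of length $\epsilon\tau\ell(x)x$. This interval contains the target, whose length is $(1+o(1))\epsilon\tau x$. So $x'$ falls in the target with probability $1/\ell(x)+o(1)$. Otherwise it falls in a *foot*, by which we mean the part of a gap $G_j$ within $(n+2)\epsilon\tau a_j$ of $a_j$.

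For fixed parameters $g$ is bounded, because $w(x)=O(\sqrt x)$. Then (16) gives $\sup|g|\le O(1)+(1-\frac1{n+2})\sup|g|$, so $g$ is bounded uniformly in the parameters. On feet the load is $n+o(1)$, and (16) gives

$$\sup_{\rm feet}|g+P|\le o(1)+(1-1/n)\sup_{\rm feet}|g+P|.$$

Hence $g=-P+o(1)$ on feet. Substituting this in (16) proves (15).

*Deviations.* As before, it suffices to exclude one-step deviations. At a state $x>0$ with load $\ell$, let one user add $k\tau x$ to its rate, where $k\ge-\ell/Q$. The next state is uniform on

$$I(k)=[y_-,y_+],\qquad y_-=e(x)-k\tau x,\quad y_+=y_-+\epsilon\tau(\ell+k)x.$$

Both endpoints decrease in $k$. Up to an additive constant and the factor $\sqrt{\tau x/Q}$, the user's payoff is $S(k)+R(k)$, where

$$S(k)\triangleq\sqrt{\ell+Qk}+\frac{\beta K}{\sqrt\tau}\,\mathbb E\sqrt{1-\nu\tau(\ell+k)}$$

and $R(k)$ is the mean of $\beta\sqrt{y/x}\,g(y)$ over $y\in I(k)$. The function $S$ is concave, and $S(k)-S(0)=\sigma(k)+o(1)$ for bounded $k$. The function $R$ is uniformly bounded, and $R(0)=-P+P/\ell+o(1)$. By (15), $g\le-P+o(1)$ on all gaps.

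Suppose that the theorem fails. Then there is a sequence of parameters with $(\tau,\epsilon)\to0$, with states and profitable deviations $k$. Pass to a subsequence along which $\ell$ converges in $\{1\}\cup[n,n+1]$, $k$ converges to a finite or infinite limit $\bar k$, and one of the following cases holds throughout.

*i) $\bar k=\infty$.* Since $S$ is concave and $\sigma(k)\to-\infty$, we have $S(k)-S(0)\to-\infty$. The deviation is not profitable.

*ii) $\bar k$ is finite and $I(k)$ meets no slot.* Then $R(k)\le-P+o(1)$. The gain is at most $\sigma(\bar k)-P/\ell+o(1)$, which is eventually negative by (12).

In the remaining cases $I(k)$ meets a slot. The nearby slots have length $o(\tau x)$ and lie at $e(x)-(p+o(1))\tau x$, for integers $p$. So $\bar k$ is an integer and only one slot is met.

*iii) $\bar k\ne0$.* The slot occupies at most a fraction $1/(\ell+\bar k)+o(1)$ of $I(k)$. The gain is at most $\sigma(\bar k)+P/(\ell+\bar k)-P/\ell+o(1)$, which is eventually negative by (13).

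If $\bar k=0$, the slot met is the target. By monotonicity of the endpoints, the intervals for all deviations between $0$ and $k$ meet it too. On that range $S'$ is bounded and $R$ is absolutely continuous. Differentiating the mean gives, almost everywhere,

$$\epsilon(\ell+k)R'(k)=g(y_-)-g(y_+)+o(1).\tag{17}$$

*iv) $\bar k=0$ and $k>0$.* Here $y_-$ is at the top of the gap below the target, while $y_+$ is in the target or in a foot. The right side of (17) is at most $\psi(n+1)-\psi(n)+o(1)$. Hence $R'\to-\infty$ uniformly, and the deviation loses.

*v) $\bar k=0$, $k<0$ and $x$ is in a gap.* Here $y_-$ is in the target, while $y_+$ lies above it at distance $o(\tau x)$. The right side of (17) is $P+o(1)$. Hence $R'\to+\infty$ uniformly, and the deviation loses.

*vi) $\bar k=0$, $k<0$ and $x$ is in a slot.* For each value of the gain, the deviation moves the next state from a point $y$ of the target to $y'=y+\nu|k|\tau x$. We have

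$$w(y')-w(y)\le(1+o(1))\frac{y'-y}{2\sqrt{\tau x}}.$$

If $y'$ is in the target, this is (14). Otherwise $y'$ is in a gap, and (15) bounds the difference by $K(\sqrt{y'}-\sqrt y)$. In the units of $S$, the user gains at most $(1/2+o(1))|k|$ in continuation value. It loses $\sqrt\ell-\sqrt{\ell-Q|k|}\ge(Q/2-o(1))|k|$ at once. Since $Q\ge2$, the deviation loses.

Every case contradicts profitability. □

**Corollary 2.** *Let Assumption 1 hold, and let $Q\ge4$ and $\gamma=0$. For every $\delta>0$ and all $\beta$ close enough to one, every MNE for $\epsilon=0$ has efficiency below $\delta$, while for all small enough $\epsilon>0$ some MNE has efficiency above $1-\delta$.*

*Proof.* Combine Corollary 1 and Theorem 2. □

## 5. EXAMPLE: TWO AND THREE USERS

Let $\epsilon=1$ and $\gamma=0$. Linear equilibria, of the kind studied in [7, 9, 10], show that the thresholds on $Q$ for this gain law cannot be lowered. Take $\pi^i(x)=(1-s^2)x/Q$ with $0<s<1$. Then

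$$v^i(x,\pi)=\frac{\sqrt{(1-s^2)x/Q}}{1-\beta m(s)}.$$

The one-step problem is concave. So $\pi$ is an MNE exactly when the first-order condition $Q(1-\beta m(s))=2\beta(m(s)-s)$ holds. By (9), this condition reads

$$\frac1\beta-1=\frac{(1-s)(1-4s)}{9(1+s)}\quad(Q=3),\qquad\frac1\beta-1=\frac{(1-s)^2}{3(1+s)}\quad(Q=2).$$

For $Q=3$ and $\beta>0.9$, there is a solution $s\in(0,1/4)$. It has $U(x)<x$, so Theorem 1(a) does not extend to three users.

For $Q=2$ and $\beta\to1$, there is a solution with $1-s\sim\sqrt{6(1-\beta)}$. Its rate $U(x)/x$ tends to zero and, by (3), its efficiency is of order $(1-\beta)^{1/4}$. Hence neither Theorem 1(b) nor the bound $O(\sqrt{1-\beta})$ extends to two users.

## 6. CONCLUSIONS

We have measured the distance between the control solution and the pure Markov equilibria of the flow game of [1], for one relay and one outgoing link under Assumptions 1–2. With the gain law of [1] and at least four users, all these equilibria transmit at the maximal rate, and the best efficiency is asymptotic to $3\sqrt{1-\beta}$. A constant gain also gives vanishing efficiency, whereas a slightly random gain allows nearly full efficiency when the battery reward is small enough. Randomized policies, independent gains and several relays, as in the simulation of [1], are not covered. It also remains open which noise widths between $\epsilon_0$ and $1$ keep the best efficiency bounded away from zero.
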